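# Approximate Uplink–Downlink Duality for the Sum Capacity of Gaussian Broadcast Channels With Convex Input Sets

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Under a covariance constraint, the sum capacity of a Gaussian vector broadcast channel has two exact descriptions: a minimax bound with a least favorable noise, and a dual uplink problem. This paper asks which of them survives when every transmitted vector must lie in a compact convex set. For real channels with $K$ single-antenna receivers, a Gaussian integral that extends the dual uplink expression is shown to be an achievable sum rate. It becomes an upper bound once the power is raised by a factor $O((\log K)^3(\log\log K)^2)$, uniformly in the convex set, the channel matrix, the number of transmit antennas, and the signal-to-noise ratio. The gap is thus $O(\log\log K)$ dB, and this order cannot be improved for this expression. When the set is symmetric, the same order of accuracy is attained by an uplink mutual information game in which a signal-dependent noise is charged for its polar norm. The minimax bound, in contrast, can be too large by a factor of order $K/\log K$, in rate and in power. The converse replaces the cooperating Gaussian receivers by one Poisson receiver that is less noisy than each of them.**

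*Index Terms*—**Amplitude constraint, broadcast channel, convex geometry, Poisson channel, sum capacity, uplink–downlink duality, Wills functional.**

## I. INTRODUCTION

A transmitter with $N$ antennas sends independent messages to $K$ single-antenna receivers over the real channel

$$Y=HX+Z. \tag{1}$$

Receiver $k$ observes $Y_k$, each $Z_k$ is standard Gaussian, and $H$ is known to all terminals. Under a constraint $\mathbb E[X^TQX]\le P$ with $Q\succ0$, the sum capacity has two exact expressions. The first is Sato's bound

$$C_{\rm mm}=\inf_{p(z)}\ \sup_{p(x)}\ I(X;Y), \tag{2}$$

where $p(z)$ ranges over the joint laws with the given marginals. The second is the sum capacity of a multiple-access channel with matrix $H^T$ and noise covariance $Q$:

$$\max_{\operatorname{tr}\Phi\le P}\ \frac12\log\frac{\det(H^T\Phi H+Q)}{\det Q}. \tag{3}$$

Here and below, $\Phi=\operatorname{diag}(\phi_1,\dots,\phi_K)\succeq0$ holds the uplink powers. Yu [1] explained the agreement of (2) and (3) through Lagrangian duality. He argued that (2) is the more general description, because it remains exact under every convex constraint on the covariance.

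Many constraints on a transmitter are not functions of the covariance. Examples are amplitude limits, a limit on the sum of the amplitudes, bounded nonnegative intensities, and instantaneous limits on the field at protected locations. Each has the form

$$X\in\mathcal X\quad\text{at every channel use}, \tag{4}$$

with $\mathcal X$ compact and convex. This paper shows that under (4) the two descriptions change places. The minimax bound can be wrong by a factor nearly linear in $K$. An extension of the dual expression is always correct to within a polylogarithmic factor in power.

### A. Literature Review

The bound (2) is due to Sato [2]. Its tightness under power constraints was proved in [3]–[6], and the capacity region was found in [7]. Duality was extended to multiple and nonlinear covariance constraints in [8], and a recent derivation of minimax duality appears in [9]. These results rest on the optimality of Gaussian inputs.

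Gaussian inputs are infeasible under (4). For a single receiver, bounds for general input sets are given in [10], [11]. For many receivers, Marton's code [12] with the auxiliary variables of [13] comes within $K/2$ bits of the cooperative bound for any input law. This says little unless the sum rate is at least of order $K$. We know of no earlier approximation for general $\mathcal X$ whose gap in power is subpolynomial in $K$. Theorem 2 shows that Sato's bound cannot provide one.

Several known ideas enter the proofs. The less-noisy order is due to Körner and Marton [14], and auxiliary receivers are developed in [15]. For a finite input alphabet, a bound like the one-level case of Theorem 1 follows from the comparison with an erasure channel in [16]. The Poisson receiver used here also handles convex hulls and their sums, and is analyzed through the identities of [17], [18]. The geometric argument uses Dudley's chaining [19] and the separating-tree method of Mendelson, Rudelson, and Vershynin [20], [21]. The integral in our formula is the Wills functional [22], [23], which Mourtada [24] connected to universal coding.

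### B. Overview of Main Results

The sum capacity under (4) depends only on the set $\mathcal S=H\mathcal X\subset\mathbb R^K$ of noiseless outputs, and is denoted $C(\mathcal S)$. For a nonempty compact convex set $\mathcal A\subset\mathbb R^K$, let

$$W(\mathcal A)=(2\pi)^{-K/2}\int_{\mathbb R^K}e^{-\frac12\operatorname{dist}(u,\mathcal A)^2}\,du, \tag{5}$$

where the distance is Euclidean. Define

$$F(\mathcal S)=\sup_\Phi\Big\{\log W(\Phi^{1/2}\mathcal S)-\tfrac12\operatorname{tr}\Phi\Big\}. \tag{6}$$

The main result is that, for every $H$ and every compact convex $\mathcal X$,

$$F(\mathcal S)\le C(\mathcal S)\le F(\lambda\mathcal S),\qquad \lambda=c\,(\log K)^{3/2}\log\log K, \tag{7}$$

where $c$ is an absolute constant and $K\ge16$. Smaller systems are covered by adding receivers with zero gain. Scaling the set by $\lambda$ raises the power by $\lambda^2$.

Section II develops the converse. Section III derives (6), shows the failure of (2), and establishes (7). Section IV gives the uplink form of the result for symmetric $\mathcal X$, and Section V concludes. Logarithms are natural, $G$ denotes a standard Gaussian vector, and error probabilities are averaged over the messages.

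## II. A POISSON CONVERSE

Sato's argument introduces one receiver that can reproduce all $K$ outputs. Less is needed. It is enough that the new receiver learns at least as much about each message as the intended receiver does. The next lemma gives a condition under which a Poisson receiver has this property. For nonnegative vectors $\alpha,\beta$, let

$$\ell(\alpha,\beta)=\sum_i\Big(\alpha_i\log\frac{\alpha_i}{\beta_i}-\alpha_i+\beta_i\Big).$$

This is the relative entropy between vectors of independent Poisson variables with means $\alpha$ and $\beta$.

*Lemma 1:* Let $\Omega$ take finitely many values. Let $M$, a real vector $r$, and a nonnegative vector $\Lambda$ be functions of $\Omega$. Given $\Omega$, let $\Pi$ have independent Poisson entries with means $\Lambda$. Suppose that any two distributions $\pi,\pi'$ of $\Omega$ satisfy

$$\tfrac12\|\mathbb E_{\pi'}r-\mathbb E_\pi r\|^2\le\ell(\mathbb E_{\pi'}\Lambda,\mathbb E_\pi\Lambda). \tag{8}$$

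Then $I(M;r+G)\le I(M;\Pi)$, where $G$ is independent of $\Omega$.

*Proof:* Let $O$ consist of $\sqrt\gamma\,r+G$ and a conditionally independent Poisson vector with means $\tau\Lambda$. The identities of [17], [18], applied to each observation given all the others, yield

$$\partial_\gamma I(\Omega;O)=\tfrac12\mathbb E\|r-\mathbb E[r|O]\|^2,\qquad \partial_\tau I(\Omega;O)=\mathbb E\,\ell(\Lambda,\mathbb E[\Lambda|O]).$$

The same identities hold given $M$. Put $g(\gamma,\tau)=I(M;O)=I(\Omega;O)-I(\Omega;O|M)$. Subtracting and using the tower property gives

$$\partial_\gamma g=\tfrac12\mathbb E\big\|\mathbb E[r|M,O]-\mathbb E[r|O]\big\|^2,\qquad \partial_\tau g=\mathbb E\,\ell\big(\mathbb E[\Lambda|M,O],\mathbb E[\Lambda|O]\big).$$

Since $\Omega$ is finite, dominated convergence shows that $g$ is continuous on $[0,1]^2$ and that these derivatives are continuous in the interior. Applying (8) to the two posterior distributions gives $\partial_\gamma g\le\partial_\tau g$. Hence $g(\theta,1-\theta)$ is nonincreasing in $\theta$, and $g(1,0)\le g(0,1)$. $\square$

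Suppose now that there are finite sets $\mathcal V_0,\dots,\mathcal V_J\subset\mathbb R^K$ with

$$\mathcal S\subset\mathcal V_0+\operatorname{conv}\mathcal V_1+\dots+\operatorname{conv}\mathcal V_J. \tag{9}$$

Put $a_j=\max_{v\in\mathcal V_j}\|v\|_\infty$, and choose $\eta_j>0$ with $\sum_{j\ge1}a_j^2/\eta_j\le1$.

Fix a code of length $n$ with messages $\Omega=(M_1,\dots,M_K)$. Write its noiseless output at time $i$ as

$$v_0(i)+\sum_{j\ge1}\sum_{v\in\mathcal V_j}p_{ij}(v)\,v,$$

where $v_0(i)\in\mathcal V_0$ and the probability vectors $p_{ij}$ are functions of $\Omega$. The auxiliary receiver observes $V_0=(v_0(i))_{i\le n}$ and a Poisson vector $\Pi$ with means $\Lambda=(\eta_jp_{ij}(v))_{i,j,v}$.

For receiver $k$, let $r_i=\sum_{j\ge1}\sum_vp_{ij}(v)v_k$. Let $\bar p_{ij}$ and $\bar p'_{ij}$ be the averages of $p_{ij}$ under two distributions of $\Omega$. Pinsker's inequality and the Cauchy–Schwarz inequality give

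$$\sum_j\eta_jD_{\rm KL}(\bar p'_{ij}\|\bar p_{ij})\ \ge\ \frac12\sum_j\eta_j\|\bar p'_{ij}-\bar p_{ij}\|_1^2\ \ge\ \frac12\Big(\sum_ja_j\|\bar p'_{ij}-\bar p_{ij}\|_1\Big)^2. \tag{10}$$

The last sum bounds the difference between the two averages of $r_i$. Summing over $i$ proves (8), with the same $\Lambda$ for every $k$.

By the independence of the messages, and by Lemma 1 applied given $(V_0,M_{<k})$,

$$I(M_k;Y_k^n)\le I(M_k;V_0,Y_k^n|M_{<k})\le I(M_k;V_0,\Pi|M_{<k}).$$

The right sides add up to $I(\Omega;V_0,\Pi)$. Comparing $\Pi$ with a Poisson vector that has the fixed means $\eta_j/|\mathcal V_j|$ gives

$$I(\Omega;V_0,\Pi)\le n\log|\mathcal V_0|+n\sum_{j\ge1}\eta_j\log|\mathcal V_j|.$$

Any one-point set $\mathcal V_j$ can be absorbed in $\mathcal V_0$. For the others, take $\eta_j=a_jA/\sqrt{\log|\mathcal V_j|}$, where $A=\sum_{j\ge1}a_j\sqrt{\log|\mathcal V_j|}$. Fano's inequality then completes the proof of the following theorem.

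*Theorem 1:* If $\mathcal S$ satisfies (9), then

$$C(\mathcal S)\le\log|\mathcal V_0|+\Big(\sum_{j=1}^Ja_j\sqrt{\log|\mathcal V_j|}\Big)^2. \tag{11}$$

The number of receivers does not appear in (11). For a polytope, the sum capacity is at most the peak received signal-to-noise ratio times the logarithm of the number of vertices.

## III. SUM CAPACITY WITH A CONVEX INPUT SET

### A. An Achievable Sum Rate

We use Marton's theorem in its successive form [12], [25]. For any joint law of $U=(U_1,\dots,U_K)$ and a noiseless output $S\in\mathcal S$,

$$C(\mathcal S)\ge\sum_k\big[I(U_k;Y_k)-I(U_k;U_1,\dots,U_{k-1})\big]. \tag{12}$$

A user whose term is negative can be dropped without decreasing the other terms. Continuous alphabets are covered by quantizing $U_k$ and $Y_k$, and drawing $S$ from its conditional law given the quantized $U$.

Fix $\Phi$. Let $U$ have density proportional to $\exp(-\frac12\operatorname{dist}(u,\Phi^{1/2}\mathcal S)^2)$, and choose $S\in\mathcal S$ so that $\Phi^{1/2}S$ is nearest to $U$. The right side of (12) equals $h(U)-\sum_kh(U_k|Y_k)$, and

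$$h(U)=\tfrac K2\log2\pi+\log W(\Phi^{1/2}\mathcal S)+\tfrac12\mathbb E\|U-\Phi^{1/2}S\|^2.$$

Bounding entropy by cross entropy with a standard Gaussian gives

$$h(U_k|Y_k)\le h(U_k-\sqrt{\phi_k}\,Y_k)\le\tfrac12\log2\pi+\tfrac12\mathbb E(U_k-\sqrt{\phi_k}\,S_k)^2+\tfrac12\phi_k.$$

The mean-square terms cancel, which proves the next lemma.

*Lemma 2:* $F(\mathcal S)\le C(\mathcal S)$.

To see the relation to (3), replace the hard constraint by the cost $x^TQx$. The squared distance becomes

$$\min_x\big\{\|u-\Phi^{1/2}Hx\|^2+x^TQx\big\}=u^T(I+\Phi^{1/2}HQ^{-1}H^T\Phi^{1/2})^{-1}u.$$

The logarithm of (5) is then exactly the objective in (3). Thus (6) extends the Lagrangian form of the dual uplink problem.

Two standard representations of $W$ will be used [22], [23]:

$$W(\mathcal A)=\mathbb E\exp\max_{s\in\mathcal A}\big(s^TG-\tfrac12\|s\|^2\big)=\sum_{j=0}^K(2\pi)^{-j/2}\,\mathsf V_j(\mathcal A). \tag{13}$$

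The intrinsic volume $\mathsf V_j$ is a positive multiple of the mean volume of the $j$-dimensional projections, and $\mathsf V_0=1$ [26]. Both $F$ and $C$ are translation invariant and monotone under inclusion.

### B. Failure of the Minimax Bound

*Theorem 2:* Let $K\ge4$ be a power of 4, let $H$ be a $K\times K$ Hadamard matrix with entries $\pm1$, and let $\mathcal X=\{x:\|x\|_1\le a\}$.

1. For every $a>0$, with $o(1)$ depending only on $K$,
$$(1-o(1))\frac{a^2\log K}{1+a^2}\le F(\mathcal S)\le C(\mathcal S)\le a^2\log2K. \tag{14}$$
2. If $a=1$, then $C_{\rm mm}\ge\sqrt K/10$.
3. If $a=1/K$, then $C_{\rm mm}\ge1/(4K)$. This holds even if the joint law of the noises may depend on $X$, with the marginals unchanged.

*Proof:* The set $\mathcal S$ is the convex hull of $2K$ vectors with entries $\pm a$, so Theorem 1 gives the upper bound in (14). For the lower bound, take $\Phi=\phi I$ and let $\mu=\mathbb E\|G\|_\infty$, so that $\mu^2=(2+o(1))\log K$. Jensen's inequality in (13) gives

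$$F(\mathcal S)\ge\max_{\phi\ge0}\Big\{a\mu\sqrt{\phi K}-\tfrac12(1+a^2)\phi K\Big\}=\frac{a^2\mu^2}{2(1+a^2)}.$$

For part 2, fix $p(z)$ and write $H^TY/\sqrt K=\sqrt KX+Z'$. The variances of the entries of $Z'$ add up to $K$, so the $\sqrt K$ smallest have average at most 1. On these coordinates, send independent inputs with $\sqrt KX_i$ uniform on $[-1,1]$. Send zero on the others. This input lies in $\mathcal X$.

By the entropy power inequality, a coordinate with noise variance $\sigma_i^2$ carries at least $\frac12\log(1+2/(\pi e\sigma_i^2))$. If the noise is singular, add a vanishing Gaussian noise first. Independence of the inputs and convexity in $\sigma_i^2$ give

$$I(X;Y)\ge\frac{\sqrt K}2\log\Big(1+\frac2{\pi e}\Big)>\frac{\sqrt K}{10}.$$

For part 3, let $S$ be uniform on the $2K$ vertices, and let $S'$ be a copy of $S$ that is independent of $Y$. The variational formula for relative entropy gives

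$$I(S;Y)\ge\mathbb E[S^TY]-\log\mathbb E\,e^{S'^TY},\qquad \mathbb E[S^TY]=1/K.$$

The function $q(x)=\cosh\sqrt x-1$ is convex and vanishes at zero, so it is superadditive. Since $\|H^Ty\|^2=K\|y\|^2$,

$$\mathbb E\,e^{S'^Ty}=1+\frac1K\sum_iq\Big(\frac{(H^Ty)_i^2}{K^2}\Big)\le1+\frac1Kq\Big(\frac{\|y\|^2}K\Big)\le1+\frac1{K^2}\sum_kq(y_k^2).$$

The last expression involves only the marginals of $Y$, and $\mathbb E\cosh Y_k=\sqrt e\cosh(1/K)$. Hence $I(S;Y)\ge(2-\sqrt e\cosh(1/K))/K>1/(4K)$. $\square$

At a peak received signal-to-noise ratio of 0 dB, the sum capacity is therefore of order $\log K$, while the minimax bound is at least of order $\sqrt K$. In part 3, the bound exceeds the capacity by a factor of at least $K/(4\log2K)$. By (14), the power must be raised by at least the same factor for the capacity to reach the bound. The ratio of rates is nearly the worst possible, since independent noises always give $C_{\rm mm}\le KC(\mathcal S)$. In the same example, $F/C\to1$ as $a\to0$ and $K\to\infty$.

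### C. Sum Capacity Within a Polylogarithmic Gap

*Theorem 3:* There is an absolute constant $c$ such that (7) holds for every $K\ge16$ and every nonempty compact convex $\mathcal S\subset\mathbb R^K$. For all large $K$, there is a set $\mathcal S$ with $C(\mathcal S)>F(\frac15\sqrt{\log K}\,\mathcal S)$.

*Proof:* The lower bound in (7) is Lemma 2. The upper bound is proved in Appendix A.

For the last assertion, let $\mathcal B$ be the unit $\ell_1$ ball. Every $s\in b\mathcal B$ has $b-\|s\|_1\ge0$, so

$$W(\Phi^{1/2}b\mathcal B)\le e^b\prod_k\frac1{\sqrt{2\pi}}\int\exp\Big(-\min_{s\in\mathbb R}\big\{\tfrac12(u-\sqrt{\phi_k}\,s)^2+|s|\big\}\Big)du.$$

A factor with $\phi_k=0$ equals 1. Otherwise put $\xi=\phi_k^{-1/2}$. The minimum is $u^2/2$ for $|u|\le\xi$, and $\xi|u|-\xi^2/2$ elsewhere. The $k$th factor is thus at most

$$1+\phi_k\sqrt{2/\pi}\ \xi e^{-\xi^2/2}\le1+\phi_k\sqrt{2/(\pi e)}\le e^{\phi_k/2}.$$

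It follows that $F(b\mathcal B)\le b$.

Now let $\mathcal S=a\mathcal B$ with $a=4\sqrt{\log K}$. Let $U$ be a uniformly chosen standard basis vector, and let $S=aU$. A threshold test recovers $U_k$ from $Y_k$ with error probability at most $e^{-a^2/8}=K^{-2}$. By (12) and Fano's inequality, $C(\mathcal S)\ge\log K-o(1)$. On the other hand, $F(\frac15\sqrt{\log K}\,\mathcal S)\le\frac45\log K$. $\square$

The worst-case gap of (6) is therefore $\Theta(\log\log K)$ dB.

If each receiver has at most $b$ antennas, and $K$ counts all receive antennas, then (7) holds with $\lambda\sqrt b$ in place of $\lambda$. Achievability follows by treating the antennas as separate users. In the converse, only (10) changes, with $a_j$ replaced by $a_j\sqrt b$. Complex channels with single-antenna receivers are the case $b=2$.

## IV. GENERALIZED DUALITY

In [1], the input constraint of the downlink reappears as the noise of the uplink. The same happens for an input set. Let $\mathcal X=-\mathcal X$, and define the polar seminorm

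$$\|z\|_*=\max_{x\in\mathcal X}x^Tz.$$

Consider the uplink $\hat Y=H^T\hat X+\hat Z$ with independent inputs $\hat X\sim\mathcal N(0,\Phi)$. The users pay for their total power. An adversary chooses the noise, possibly depending on $\hat X$, and pays for its polar norm. The value of this game is

$$D(\mathcal X)=\sup_\Phi\ \inf_{p(\hat z|\hat x)}\Big\{I(\hat X;\hat Y)+\mathbb E\|\hat Z\|_*-\tfrac12\operatorname{tr}\Phi\Big\}. \tag{15}$$

Fix $\Phi$, and delete the users with $\phi_k=0$. This changes neither $W$ nor the game. Put $B=\Phi^{1/2}H$ and $\mathcal A=B\mathcal X$, and write $\hat X=\Phi^{1/2}G$. Let $R$ be the infimum of $I(\hat X;\hat Y)+\mathbb E\|\hat Z\|_*$. The variational formula for relative entropy, applied to the law of $G$ given $\hat Y=y$, gives

$$R\ge-\log\sup_y\mathbb E\,e^{-\|y-B^TG\|_*}=-\log\mathbb E\,e^{-\|B^TG\|_*}. \tag{16}$$

The equality holds because the expectation is even in $y$, and is log-concave by Prékopa's theorem.

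The downlink exponent $\psi(u)=\frac12\operatorname{dist}(u,\mathcal A)^2$ has Legendre transform $\psi^*(g)=\frac12\|g\|^2+\|B^Tg\|_*$, which is the uplink exponent in (16). Ball's functional Santaló inequality [27] states that

$$\int e^{-\psi}\int e^{-\psi^*}\le(2\pi)^m$$

for every even convex $\psi$ on $\mathbb R^m$ with $0<\int e^{-\psi}<\infty$. Hence

$$\log W(\mathcal A)\le R. \tag{17}$$

Ball's inequality is an equality for quadratic $\psi$, which is the setting of the exact duality (3). For general $\mathcal A$, Appendix B reverses (17) at the cost of scaling $\mathcal A$ by $O(\log K)$. Together with Theorem 3, this gives the following result.

*Theorem 4:* Let $K\ge16$, and let $\mathcal X$ be compact, convex, and symmetric about the origin. For an absolute constant $c'$ and every $H$,

$$F(H\mathcal X)\le D(\mathcal X)\le F\big((c'\log K)\,H\mathcal X\big).$$

Consequently, with $\lambda$ as in (7) and $c$ large enough,

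$$D(\mathcal X/\lambda)\le C(H\mathcal X)\le D(\lambda\mathcal X). \tag{18}$$

Table I compares the two settings.

**TABLE I: THE TWO DESCRIPTIONS OF THE SUM CAPACITY**

| | $\mathbb E[X^TQX]\le P$ | Symmetric convex set $\mathcal X$ |
|---|---|---|
| Uplink noise | Gaussian, covariance $Q$ | Signal-dependent, charged for its polar norm |
| Dual objective | Log-determinant (3) | Logarithm of the integral (5) |
| Dual expression | Exact | Within $O(\log\log K)$ dB |
| Minimax bound | Exact | Can be off by a factor of order $K/\log K$ |

## V. CONCLUSION

For single-antenna receivers and any compact convex input set, the expression (6) determines the sum capacity to within $O(\log\log K)$ dB. For symmetric sets, so does an uplink game in which the input constraint becomes a cost on the noise. The least-favorable-noise bound has no such guarantee.

The results concern the sum rate under per-symbol constraints, and the absolute constants have not been optimized. The best exponent of $\log K$ in the power gap of (6) lies between 1 and 3. Its value, and an extension to the whole capacity region, remain open.

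## APPENDIX A
## PROOF OF THE UPPER BOUND IN THEOREM 3

Let $P_\tau$ be the projection onto the coordinates in $\tau$. Its image is measured by $|\tau|$-dimensional volume, and the projection onto the empty set has volume 1. For a symmetric compact convex set $\mathcal R$ and $t>0$, let

$$d(t)=\max\{|\tau|:\ P_\tau\mathcal R\supset[-t,t]^\tau\}.$$

This is the largest number of receivers whose signals can be set independently with amplitude $t$. The next lemma is a form of the covering estimates in [20], [21]. A proof is included for completeness.

*Lemma 3:* Let $\mathcal R\subset[-\rho,\rho]^K$. Let $\nu$ be the least integer with $2^{2^\nu}>4K$, and let $\kappa=4\nu+2$. Then $\mathcal R$ has a $\kappa t$-net in $\|\cdot\|_\infty$ with at most $(1+K(1+\rho/t))^{2d(t)}$ points.

*Proof:* A finite set $\mathcal Z\subset\mathbb Z^K$ *shatters* a pair $(\tau,b)$, with $b\in\mathbb Z^\tau$, if for each $\epsilon\in\{\pm1\}^\tau$ some $z\in\mathcal Z$ satisfies $\epsilon_k(z_k-b_k)\ge1$ for all $k\in\tau$. Let $n(\mathcal Z)$ count the shattered pairs, including the empty one.

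We claim that $n(\mathcal Z)\ge\sqrt{|\mathcal Z|}$ if distinct points of $\mathcal Z$ are more than $2\nu$ apart. This is clear for one point. For a larger set we use induction. Let $z$ be uniform on $\mathcal Z$. For a coordinate $k$ and an integer $l$, let $\mathcal Z^-$ and $\mathcal Z^+$ be the subsets on which $z_k<l$ and $z_k>l$, with probabilities $p^-$ and $p^+$.

There is a choice with $p^\pm>0$ and $\sqrt{p^-}+\sqrt{p^+}\ge1$. Suppose not. Let $\mu_k$ be an integer median of $z_k$, and let $p_i=\Pr(z_k>\mu_k+i)$. Then $p_0\le\frac12$, and the choice $l=\mu_k+i+1$ gives

$$\sqrt{p_{i+1}}\le1-\sqrt{1-p_i}\le p_i.$$

So $p_\nu\le2^{-2^\nu}$, and the same holds for the lower tail. By the union bound, more than half of the points lie within $\nu$ of $\mu$. Two of them are then at most $2\nu$ apart, a contradiction.

Fix such a choice. Every pair shattered by $\mathcal Z^-$ or $\mathcal Z^+$ is shattered by $\mathcal Z$. A pair shattered by both cannot involve $k$. Adjoining $k$ with level $l$ to it gives a pair shattered by $\mathcal Z$ but by neither subset. Hence

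$$n(\mathcal Z)\ge n(\mathcal Z^-)+n(\mathcal Z^+)\ge\big(\sqrt{p^-}+\sqrt{p^+}\big)\sqrt{|\mathcal Z|},$$

which proves the claim.

Take a maximal subset of $\mathcal R$ with pairwise distances at least $\kappa t$. It is a $\kappa t$-net. The map $s\mapsto\lfloor s/2t\rfloor$ sends it injectively to a set $\mathcal Z$ to which the claim applies.

Suppose $\mathcal Z$ shatters $(\tau,b)$, and put $y_k=(2b_k+1)t$. For each $\epsilon$, some $s\in\mathcal R$ has $\epsilon_k(s_k-y_k)\ge t$ on $\tau$. Comparing support functions shows that $P_\tau\mathcal R\supset y+[-t,t]^\tau$. By symmetry and convexity, $P_\tau\mathcal R\supset[-t,t]^\tau$. Thus $|\tau|\le d(t)$, and each $b_k$ has at most $1+\rho/t$ possible values. Therefore $n(\mathcal Z)\le(1+K(1+\rho/t))^{d(t)}$. $\square$

Assume first that $\mathcal S=-\mathcal S$, and put $L=\log K$. The plan is to remove a group of high-rate users by a volume argument, and to apply chaining to what remains.

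We use the following identity. If $\mathcal A\subset\mathbb R^\omega$ is compact and convex and $\sigma\subset\omega$, then

$$\operatorname{vol}\big(\mathcal A+[-\tfrac\theta2,\tfrac\theta2]^\sigma\times\{0\}\big)=\sum_{\alpha\subset\sigma}\theta^{|\alpha|}\operatorname{vol}(P_{\omega\setminus\alpha}\mathcal A). \tag{19}$$

It follows by adding one coordinate segment at a time.

*Step 1: The high-rate users.* Choose $\sigma$ to maximize $\operatorname{vol}(P_\sigma\mathcal S)$ over all subsets of the users. Let $V$ be the maximum, and let $m=|\sigma|$. By (19) with $\theta=2$, at most $3^mV$ cells of the unit grid in $\mathbb R^\sigma$ meet $P_\sigma\mathcal S$. Choose one point of $\mathcal S$ above each such cell. This gives a set $\mathcal U$ with

$$|\mathcal U|\le3^mV,\qquad \mathcal S\subset\mathcal U+2\mathcal R,\qquad \mathcal R=\{s\in\mathcal S:\|P_\sigma s\|_\infty\le\tfrac12\}. \tag{20}$$

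From now on, $d(t)$ refers to this set $\mathcal R$. Define

$$\Delta=m+\sup_{0<t\le1}t^2d(t).$$

*Step 2: A lower bound on $F$.* Let $t\le1$. There is a set $\tau$, disjoint from $\sigma$, with $j=|\tau|\ge d(t)-m$ and $P_\tau\mathcal R\supset[-t,t]^\tau$. Set $\phi_k=1$ on $\sigma$, $\phi_k=t^2/4$ on $\tau$, and $\phi_k=0$ elsewhere. The coordinates outside $\sigma\cup\tau$ contribute a factor 1 to (5) and may be ignored.

For $u_\sigma\in99P_\sigma\mathcal S$, choose $s\in99\mathcal S$ with $P_\sigma s=u_\sigma$. Since $s+\mathcal R\subset100\mathcal S$,

$$\operatorname{dist}(u,100\,\Phi^{1/2}\mathcal S)^2\le\frac m4+\operatorname{dist}\Big(u_\tau-\tfrac t2P_\tau s,\ \big[-\tfrac{t^2}2,\tfrac{t^2}2\big]^\tau\Big)^2.$$

Integrate first over $u_\tau$ and then over $u_\sigma$. Subtracting $\frac12\operatorname{tr}\Phi$ from the logarithm gives

$$F(100\mathcal S)\ge\log V+m\Big(\log\frac{99}{\sqrt{2\pi}}-\frac58\Big)+j\Big(\log\Big(1+\frac{t^2}{\sqrt{2\pi}}\Big)-\frac{t^2}8\Big)\ge\log V+3m+\frac{jt^2}5.$$

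Using $j\ge d(t)-m$ and taking the supremum over $t$, we obtain

$$F(100\mathcal S)\ge\log(3^mV)+\Delta/5. \tag{21}$$

*Step 3: Few remaining users have large amplitude.* Let $t\ge2$, and suppose $P_\tau\mathcal R\supset[-t,t]^\tau$. Then $\tau$ is disjoint from $\sigma$. Put $\theta=1/t$ and $\omega=\sigma\cup\tau$. Because $(1-\theta)\mathcal S+\theta\mathcal R\subset\mathcal S$,

$$(1-\theta)P_\omega\mathcal S+\{0\}\times[-1,1]^\tau\ \subset\ P_\omega\mathcal S+[-\tfrac\theta2,\tfrac\theta2]^\sigma\times\{0\}.$$

The left side has volume at least $(1-\theta)^mV2^{|\tau|}$. By (19) and the maximality of $V$, the right side has volume at most $(1+\theta)^mV$. Since $\log\frac{1+\theta}{1-\theta}\le2\theta\log3$ for $\theta\le\frac12$, it follows that $d(t)\le4m/t$ for $t\ge2$.

Combine this with the definition of $\Delta$ and the monotonicity of $d$. For all $t>0$,

$$d(t)\le4\Delta\max(t^{-1},t^{-2}). \tag{22}$$

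Let $\rho=\max_{s\in\mathcal R}\|s\|_\infty$. If $\rho=0$, then $\mathcal S=\{0\}$ and there is nothing to prove. Otherwise $d(\rho)\ge1$, so $\rho\le4K$. With $\rho_1=\min(\rho,1)$, we also have $\rho_1^2\le\Delta$.

*Step 4: Chaining.* Let $t_j=320L\rho_12^{-j}$, and let $J$ be the first index with $t_J\le\rho_1/\sqrt K$. Then $J=O(L)$, and $\rho/t_j\le8K^{3/2}$ for $j\le J$. Lemma 3 gives $\kappa t_j$-nets $\mathcal N_j$ of $\mathcal R$ with

$$\log|\mathcal N_j|\le8L\,d(t_j).$$

If $\rho<1$, then $d(t_0)=0$. If $\rho\ge1$, then $t_0=320L$ and (22) applies. In both cases $\log|\mathcal N_0|\le\Delta/10$.

For $1\le j\le J$, let $\mathcal V_j$ consist of the differences $y-y'$ with $y\in\mathcal N_j$, $y'\in\mathcal N_{j-1}$, and $\|y-y'\|_\infty\le3\kappa t_j$. Let $\mathcal V_{J+1}=\{\pm\kappa t_J\}^K$. Approximating a point of $\mathcal R$ successively in the nets, and using (20), gives

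$$\mathcal S\subset(\mathcal U+2\mathcal N_0)+\sum_{j=1}^{J+1}\operatorname{conv}(2\mathcal V_j). \tag{23}$$

For $j\le J$ we have $\log|\mathcal V_j|\le16L\,d(t_j)$. With $a_j=\max_{v\in\mathcal V_j}\|v\|_\infty$, (22) yields

$$\sum_{j=1}^{J+1}a_j\sqrt{\log|\mathcal V_j|}\le24\kappa\sqrt{L\Delta}\sum_{j=1}^J\max(1,\sqrt{t_j})+\kappa\rho_1\le c_1\kappa L^{3/2}\sqrt\Delta$$

for an absolute constant $c_1$.

Divide (23) by $\lambda_1=7c_1\kappa L^{3/2}$ and apply Theorem 1. By (21),

$$C(\mathcal S/\lambda_1)\le\log(3^mV)+\frac\Delta{10}+\frac{4\Delta}{49}\le F(100\mathcal S).$$

Replacing $\mathcal S$ by $\lambda_1\mathcal S$ gives $C(\mathcal S)\le F(100\lambda_1\mathcal S)$. Since $\kappa=O(\log\log K)$, the symmetric case is proved.

*Step 5: General convex sets.* The Rogers–Shephard inequality [26] gives $\operatorname{vol}(\mathcal A-\mathcal A)\le4^j\operatorname{vol}(\mathcal A)$ for compact convex $\mathcal A\subset\mathbb R^j$. Applying it to every projection in (13) shows that $W(\mathcal A-\mathcal A)\le W(4\mathcal A)$. The symmetric set $\mathcal S-\mathcal S$ contains a translate of $\mathcal S$. Therefore

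$$C(\mathcal S)\le C(\mathcal S-\mathcal S)\le F\big(100\lambda_1(\mathcal S-\mathcal S)\big)\le F(400\lambda_1\mathcal S).\qquad\square$$

## APPENDIX B
## PROOF OF THEOREM 4

By (17), it remains to prove $R\le\log W((c'\log K)\mathcal A)$ for each $\Phi$. Related comparisons between Gaussian small-ball probabilities, metric entropy, and the Wills functional are studied in [28], [29]. We follow the trace-duality method of [30].

Let $\|\cdot\|_{\mathcal A}$ be the norm on $\operatorname{span}\mathcal A$ with unit ball $\mathcal A$, taken to be infinite off the span. Pisier's $K$-convexity theorem [30, Ch. 2] gives a number $1\le\beta\le c_2\log K$, with $c_2$ absolute, such that every measurable $f$ with values in $\mathcal A$ satisfies

$$\mathbb E[f(G)G^T]\in\mathcal T,\qquad \mathcal T=\{T:\ \mathbb E\|TG\|_{\mathcal A}^2\le\beta^2\}. \tag{24}$$

The set $\mathcal T$ is compact and convex.

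For symmetric $0\prec\Sigma\preceq I$, write $G=\hat G+\Sigma G'$, where $G'$ is standard Gaussian and independent of $\hat G\sim\mathcal N(0,I-\Sigma^2)$. The noise $\hat Z=-B^T\Sigma G'$ gives $\hat Y=B^T\hat G$. Hence

$$R\le-\log\det\Sigma+\mathbb E\max_{s\in\mathcal A}s^T\Sigma G. \tag{25}$$

Let $f(G)$ attain the maximum. By (24), the last term is at most $\max_{T\in\mathcal T}\operatorname{tr}(\Sigma T)$. Sion's minimax theorem now gives a matrix $T\in\mathcal T$ with

$$R\le-\log\det\Sigma+\operatorname{tr}(\Sigma T)\qquad\text{for all }0\prec\Sigma\preceq I.$$

Put $T_+=(TT^T)^{1/2}$. It belongs to $\mathcal T$, because $T_+G$ and $TG$ have the same law. Choose $\Sigma=(I+T_+)^{-1}$. The polar decomposition of $T$ gives $\operatorname{tr}(\Sigma T)\le\operatorname{tr}(\Sigma T_+)$. Also, $\log(1+x)+\frac x{1+x}\le\log(1+ex)$ for $x\ge0$. Therefore

$$R\le\log\delta,\qquad\delta=\det(I+eT_+).$$

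By Markov's inequality, $\|T_+G\|_{\mathcal A}\le2\beta$ with probability at least $3/4$. For any $g$ with this property, the point $u=(I+eT_+)g$ is within $\|g\|$ of $2e\beta\mathcal A$. Changing variables in (5) gives

$$W(2e\beta\mathcal A)\ge\tfrac34\delta.$$

By (13), $W(x\mathcal A)$ is a polynomial in $x\ge0$ with nonnegative coefficients. Its constant term is 1, and its linear coefficient is $w=\mathbb E\max_{s\in\mathcal A}s^TG$. If $\delta\ge2$, then

$$W(4e\beta\mathcal A)\ge1+2\big(\tfrac34\delta-1\big)\ge\delta\ge e^R.$$

If $\delta<2$, then $R\le\log2$. Moreover, $R\le w$ by (25) with $\Sigma=I$. In this case

$$e^R\le1+2R\le1+2w\le W(2\mathcal A).$$

In both cases $R\le\log W(4e\beta\mathcal A)$. Subtracting $\frac12\operatorname{tr}\Phi$ and taking the supremum over $\Phi$ proves the first assertion of the theorem. Then (18) follows from (7). $\square$
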